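\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\qed{\hfill$\square$\medskip}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}\ }

\title{The Optimal Power Counting of the Anderson Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian potential restricted to a thin shell around the unit sphere of momenta behaves like an $N\times N$ random matrix whose entries obey geometric constraints. Magnen, Poirot and Rivasseau controlled these matrices in $d=3$ by a bound on Feynman graphs. It states a gain $N^{-3/16}$ for each vertex not accounted for by a four-point subgraph. We determine the best exponent in a bound of this form: it is $2/7$ in $d=3$ and $1/3$ in $d=2$. The upper bound holds for all graphs of all orders, up to a fixed power of $\log N$ in each gain. The matching lower bound comes from an explicit family of graphs. Gaussian Wigner matrices always gain at least $N^{-1/3}$, so in three dimensions the constraints do change the power counting.
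\end{abstract}

\section{Introduction and a Caveat}

Put a vector of length almost one on each line of a $\phi^4$ graph, and ask that momentum be conserved at every vertex. How much room is left? For the constrained random matrices of Magnen, Poirot and Rivasseau [MPR], this volume is the amplitude of the graph. It plays the part that $N^{-2\,\mathrm{genus}}$ plays for ordinary random matrices, and its estimate is the technical core of [MPR].

We find how far that estimate can be improved. In three dimensions the extremal graphs are assembled from a block with five vertices and seven lines. The block carries four unit vectors which add up to zero without lying in a plane, so it has no counterpart in two dimensions or in the genus expansion. It produces the exponent $2/7$. Most of the paper is spent proving that no other graph does worse.

Our statements concern individual graphs, in a single momentum slice around a sphere. In [MPR] the exponent of the graph bound becomes the exponent in a tail estimate for the norm, so our examples also limit that method. We make no claim about the true tail, which can be studied without graphs.

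\section{The Anderson Matrix Model}

The matrix picture of the weakly disordered Anderson model is due to Poirot [P] in $d=2$ and to [MPR] in $d=3$. The semicircle law was proved for a two dimensional version in [BMR]. Schenker and Schulz-Baldes [SS] proved it in every dimension $d\ge2$, together with asymptotic freeness, by showing that each fixed crossing graph tends to zero.

Quantitative estimates for graphs whose momenta lie near a surface have several sources. In $d=2$ the counting is close to that of a vector model [FMRT]. The overlapping loop bounds of [FST] extract one or two small volume factors from a graph. A gain proportional to the order of the graph is stated in [MPR], with exponent $3/16$.\footnote{As printed, the last steps of that derivation give a smaller positive exponent. In its notation, $n_t\le3(n_0+n_1+n_2)$ yields $1/48$ in place of $3/16$, and $x\le c'$ yields $n-c'\le n-x$. We do not use the estimates of [MPR].} Erd\H os, Salmhofer and Yau [ESY1] proved a gain of a small power of the coupling $\lambda$ per non-ladder vertex, for the graphs of the time evolution. They point to $\lambda^2$ as the gain one would hope for [ESY2, Section 3.6]. We know of no earlier work which identifies the optimal gain.

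From [MPR] we borrow the distinction between twisted and untwisted vertices, the splitting of the latter, and the tree which joins the resulting components. Choosing a tree according to scales is standard in multiscale analysis. Exhausting a graph by removing bridges and vertices of low degree is close in spirit to the algorithm of Deng and Hani [DH]. The new ingredients are the examples of Section 4, the fixing rule of Lemma 4, and a treatment of all the small momentum transfers at once which loses no power of $N$.

\section{Notations and Results}

\subsection{Definitions}

Let $d=2$ or $3$, and $0<r\le1/10$. The shell and its number of sectors are
$$S=\{p\in\mathbb R^d:\ \big||p|-1\big|\le r\},\qquad N=r^{1-d}.$$
The letter $K$ denotes absolute constants, which may change from line to line.

A {\it graph} $G$ is connected and has $n$ vertices, all of degree four, hence $2n$ lines. Tadpoles and multiple lines are allowed, and $G$ is {\it simple} if it has neither. Orient the lines arbitrarily. Given sources $q_v\in\mathbb R^d$ with $\sum_vq_v=0$, consider the momenta $(p_e)$ whose incoming sum at each vertex $v$ equals $q_v$. The momenta of the $n+1$ lines outside a spanning tree $T$ are coordinates on this affine space. The {\it amplitude} is
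\begin{equation}
J_G(q)=|S|^{-(n+1)}\int\prod_{e}1_S(p_e)\prod_{e\notin T}dp_e\ \le\ 1,\qquad J_G=J_G(0).
\end{equation}
It does not depend on $T$, since a change of tree is an integer change of variables with an integer inverse. Sources are needed only for spatial cutoffs (Section 6.4). We write $w_v=1+|q_v|/r$.

To see where (1) comes from, let $\Pi$ project on momenta in $S$, let $V$ be white noise, and put $\varrho=|S|/(2\pi)^d$. Wick's rule expresses the averaged trace per unit volume of $(\Pi V\Pi)^{2n}$ as $\varrho^{n+1}\sum J_G$. The sum runs over the pairings of $2n$ points on a circle, and $G$ is obtained by identifying paired points. Every graph occurs, since it has an Euler circuit.

A {\it four-point subgraph} is a connected subgraph $g$ with $k\ge2$ vertices and $2k-2$ lines. Contracting it to a vertex gives a graph $G/g$. A {\it forest} is a family of four-point subgraphs, any two of which are nested or have no common vertex (compare [CR]). Let $f(G)\le n-1$ be the largest size of a forest, and define the {\it degree}
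\begin{equation}
\omega(G)=n-1-f(G).
\end{equation}
It vanishes for rainbows and rings of bubbles. A forest of $G/g$ lifts to a forest of $G$ to which $g$ can be added, so
\begin{equation}
f(G)\ge f(G/g)+1.
\end{equation}

\subsection{Expected Results}

The bound of [MPR] has the form $K^nN^{-\gamma\,\omega(G)}$ with $\gamma=3/16$. There are two natural guesses for the best $\gamma$ in $d=3$.

If the conditions on the $n-1$ tree lines were independent, each would cost a factor $r$. This suggests $\gamma=1/2$, which is a factor $\lambda^2$ per vertex at the physical scale $r=\lambda^2$.

For the Gaussian orthogonal or unitary ensemble, the weight of a pairing is a sum of at most $2^n$ terms $N^{F-n-1}$, where $F$ counts index loops. Lemma 1 below gives $F-n-1\le-\omega(G)/3$. This suggests $\gamma=1/3$.

Both guesses are too optimistic.

\subsection{Two Results}

Put
$$\gamma_2=1/3,\qquad\gamma_3=2/7.$$

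\stat{Theorem I}{\it For $d=2,3$, every $0<r\le1/10$, every graph $G$ and all sources,
\begin{equation}
J_G(q)\le\Big(K(\log N)^{18}\,N^{-\gamma_d}\Big)^{\omega(G)}\prod_vw_v^7 .
\end{equation}}

\stat{Theorem II}{\it For every $\ell\ge3$ there is a simple graph $G$, with $n=7\ell$ vertices if $d=3$ and $n=3\ell$ vertices if $d=2$, such that $\omega(G)\ge n-3$ and
\begin{equation}
J_G\ge K^{-n}N^{-\gamma_dn-1}\qquad\text{for all }0<r\le1/10.
\end{equation}}

Thus for any $\gamma>\gamma_d$ and any $C$, there is a fixed graph for which the bound $J_G=O(N^{C-\gamma\omega(G)})$ fails as $N\to\infty$. For $d=3$ and $r=\lambda^2$, the optimal gain is $\lambda^{8/7}$ per unit of degree. Theorem III, at the end of the paper, transfers these bounds to the operator localized in one cube.

\subsection{Further questions}

We do not know whether the logarithm in (4) can be removed. We also leave open dimensions $d\ge4$, surfaces other than the sphere, and graphs whose lines belong to different slices.

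\section{The Extremal Graphs}

We prove Theorem II. Start from the prism, made of two cycles of length $\ell$ whose corresponding nodes are joined. It is cubic, planar and 3-connected, with $2\ell$ nodes, $3\ell$ edges and $\ell+1$ bounded faces. Put a vertex of $G$, called a {\it port}, on each edge. Then replace each node, with ports $y_1,y_2,y_3$, by a {\it block}:
\begin{itemize}
\item If $d=3$, take two new vertices $v,v'$ and the seven lines $vv'$, $vy_i$, $v'y_i$ ($i=1,2,3$).
\item If $d=2$, take the triangle $y_1y_2y_3$.
\end{itemize}
Each port receives two lines from each of its two blocks. We obtain a simple graph with $7\ell$ or $3\ell$ vertices.

\subsection{The degree}

Colour the vertices with two colours so that at most four lines join different colours. We claim that one colour is used at most once.

Suppose first that $v$ and $v'$ have different colours in some block. That block already contains four bicoloured lines, so all other blocks are monochromatic. They have the same colour, because the prism minus a node is connected, and they contain all the ports. The claim follows.

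Otherwise give each block the colour of $v,v'$ if $d=3$, and its majority colour if $d=2$. Each pair formed by a block and one of its ports of the other colour accounts for two bicoloured lines. There are thus at most two such pairs. An edge of the prism between blocks of different colours gives one pair, so by 3-connectedness all blocks have the same colour. A port of the other colour then gives two pairs, and the claim follows again.

Hence a four-point subgraph has $n-1$ or $n$ vertices. So $f(G)\le2$ and $\omega(G)\ge n-3$.

\subsection{The amplitude}

Let a momentum $\xi_F$ circulate around each bounded face $F$ of the prism. At a given node, let $k_i$ be the resulting momentum entering along the edge of $y_i$. Then $k_1+k_2+k_3=0$. We impose $|\xi_F|\le r/8$, so that $|k_i|\le r/4$. This costs a volume at least $(r^d/K)^{\ell+1}$. Let $S'$ be the shell with $r/2$ in place of $r$.

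For $d=3$, give the lines of a block the momenta
$$v\to y_i:\ p_i,\qquad y_i\to v':\ p_i+k_i,\qquad v'\to v:\ p_1+p_2+p_3 .$$
Momentum is conserved at every vertex of $G$. The $\xi_F$ and the three $p_i$ of each block form $n+1$ coordinates. They are integer combinations of the line momenta and conversely, so the Jacobian is one.

All seven momenta of a block lie in $S$ as soon as $p_1,p_2,p_3\in S'$ and $p_1+p_2+p_3\in S$. The pairs $(p_1,p_2)\in S'\times S'$ with $1/2\le|p_1+p_2|\le1$ have volume at least $r^2/K$. For each such pair, the admissible $p_3$ fill a band of width of order $r$ on each sphere of $S'$, hence a volume at least $r^2/K$. Each block therefore contributes at least $r^4/K$, and
$$J_G\ge K^{-\ell}\,r^{8\ell+3(\ell+1)-(7\ell+1)}=K^{-\ell}r^{4\ell+2}=K^{-\ell}N^{-2n/7-1}.$$

For $d=2$, the lines of a triangle carry $p$, $p+k_1$ and $p+k_1+k_2$, with $p\in S'$. In the same way,
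$$J_G\ge K^{-\ell}\,r^{2\ell+2(\ell+1)-(3\ell+1)}=K^{-\ell}N^{-n/3-1}.$$
This proves Theorem II. \qed

\noindent{\bf Remark.} The three dimensional examples are unions of two Hamiltonian cycles. Take a Hamiltonian cycle of the prism, and call $y_3$ the port which it omits at a given node. Cut the block into the paths $y_1vv'y_2$ and $y_1v'y_3vy_2$. Colour one red and the other blue, in such a way that the two long paths through each $y_3$ have opposite colours. So the loss persists for pairings between two electron loops, of the kind indexed by permutations in [ESY1]. The amplitudes of [ESY1] contain oscillating denominators, and we make no claim about them.

\section{Phase Space Analysis}

\subsection{Splittings, and reduction to simple graphs}

A {\it splitting} $U$ is a set of vertices together with, at each of them, a division of the four half-lines into two pairs. Let $G_U$ be obtained by cutting each vertex of $U$ into two {\it half-vertices} of degree two, and let $c(U)$ be its number of components. The {\it contact graph} has these components as nodes, and each $v\in U$ as an edge joining the components of its two halves. It is connected. If the component $X$ contains $u_X$ half-vertices, then $3c(U)-2|U|=\sum_X(3-u_X)$. Define
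$$D(G)=\max_U\big(3c(U)-2|U|\big).$$

\stat{Lemma 1}{\it We have $D(G)\le f(G)+4$. If $G$ is simple, then also $D(G)\le3n/5$.}

\stat{Proof} For the first bound use induction on $n$. If $c(U)\le2$, then $|U|\ge c(U)-1$ gives $3c(U)-2|U|\le4$. If all $u_X\ge3$ there is nothing to prove. So let $c(U)\ge3$ and $u_X\in\{1,2\}$ for some $X$. By connectedness, no vertex has both its halves in $X$.

If $u_X=2$, the lines of $X$ form a four-point subgraph $g$. Split the new vertex of $G/g$ into the two halves which were outside $X$.

If $u_X=1$, let $v$ be the vertex with one half in $X$. Its other half does not carry a tadpole, since $c(U)\ge3$. A line $e$ hooked to that half therefore leads to a vertex $v_1\ne v$. The lines of $X$ together with $e$ form a four-point subgraph $g$. The new vertex of $G/g$ takes the place of $v_1$, and inherits its splitting if it has one.

In both cases we get a splitting of $G/g$ with one component fewer and one split vertex fewer. So $3c(U)-2|U|\le D(G/g)+1$, and (3) completes the induction.

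Now let $G$ be simple, so that $n\ge5$. If $c(U)=1$, then $3c(U)-2|U|\le3\le3n/5$. Otherwise all $u_X\ge1$. A component with $u_X\le2$ is simple and is not a cycle, so it has at least five vertices. At least $5-u_X\ge2(3-u_X)$ of them are unsplit. Hence $\sum_X(3-u_X)\le n/2$. \qed

The index loops of a Gaussian Wigner matrix are the components of a splitting of all the vertices. Lemma 1 gives $3F-2n\le f(G)+4$, as announced in Section 3.2.

The main estimate is the following.

\stat{Proposition}{\it If $G$ is simple, then
\begin{equation}
J_G(q)\le\big(K\log^7N\big)^n\,N^{-\gamma_d(n+3-D(G))}\prod_vw_v^7 .
\end{equation}}

Let us deduce Theorem I. If $n\ge2$ and $G$ is not simple, it has a four-point subgraph $g$ with two vertices. This consists of a line $e$ joining them and of a second line $e'$, either parallel to $e$ or a tadpole. Choose $T\ni e$ in (1). The coordinate $p_{e'}$ enters no line other than $e$ and $e'$. Dropping the condition on $e$ and integrating over $p_{e'}$ gives $J_G(q)\le J_{G/g}(q')$, where $q'$ adds the two sources. The product $\prod w_v$ does not increase, and $\omega(G/g)\ge\omega(G)$ by (3).

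We may assume that the bracket in (4) is at most one, since $J_G(q)\le1$. It is then enough to treat $n=1$, where $\omega=0$, and simple graphs. For these, Lemma 1 shows that $\nu=n+3-D(G)$ satisfies $\nu\ge\omega(G)$ and $n\le5\nu/2$. So (6) implies (4).

From now on $G$ is simple.

\subsection{Three volume estimates}

For $x\ge0$, let $[x]$ be the smallest number $2^jr$, with $j\ge0$ an integer, which is at least $x$.

\stat{Lemma 2}{\it Let $B$ be any ball of radius $\rho$, and let $k\in\mathbb R^d$.

(a) $|S\cap B|\le Kr\min(1,\rho)^{d-1}$. Consequently $\int_Se^{-|p-k|^2/\rho^2}dp\le Kr\rho^{d-1}$.

(b) $|S\cap(k-S)|$ is at most $Kr^2/\max(r,|k|)$ if $d=3$, and at most $Kr^2/\max(r,|k|)+Kr^{3/2}$ if $d=2$.

(c) If $d=3$, the points $p\in S\cap(k-S)\cap B$ with $[\min_\pm|p\pm(k-p)|]=s$ form a set of volume at most $Kr^2\min(1,\rho)/s$.}

\stat{Proof} Part (a) follows from polar coordinates.

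In (b) we may assume $|k|\ge10r$, since $|S|\le Kr$. On each sphere of $S$, the condition $k-p\in S$ confines $p\cdot k/|k|$ to within $2r/|k|$ of $|k|/2$. In $d=3$ this is a band of area at most $Kr/|k|$. In $d=2$ it is a set of length at most $Kr/|k|$ if $|k|\le1$, and at most $K\sqrt r$ otherwise.

If $s\le8r$, then (c) follows from (a). Otherwise the sine of the angle between $p$ and $k-p$ is at least $s/8$. This sine is the Jacobian of the map $p\mapsto(|p|,|k-p|)$. The fibres of the map are circles, which meet $B$ in length at most $K\min(1,\rho)$. The coarea formula gives (c). \qed

\subsection{Twisted and untwisted vertices}

Let $p_1,\dots,p_4\in S$ be the momenta entering a vertex $v$, and put
$$m_v=\min_{i<j}|p_i+p_j|,\qquad s_{ij}=[\min_\pm|p_i\pm p_j|].$$
We cut the domain of integration in (1) into {\it cells} by fixing, at every vertex, a pair which realizes $m_v$, the number $[m_v]$, and the six numbers $s_{ij}$. There are at most $(K\log^7N)^n$ cells. We work in one non-empty cell.

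If $d=3$, put $\alpha_0=3/7$, and call $v$ {\it twisted} when $[m_v]>r^{3/7}$. If $d=2$, put $\alpha_0=1/2$, and call no vertex twisted. The untwisted vertices, each divided into its chosen pair and the complementary pair, form a splitting $U$. For $v\in U$, let $k_v$ be the sum of the chosen pair, and define
$$a_v=r^{\alpha_v}=\min([m_v],r^{\alpha_0}),\qquad\alpha_0\le\alpha_v\le1 .$$

\stat{Lemma 3}{\it If $v$ is untwisted, then
\begin{equation}
|k_v|\le Kw_va_v,\qquad\max(r,|p_i+p_j|)\ge a_v/2\quad(i\ne j).
\end{equation}
If $v$ is twisted, then for every numbering of its lines
\begin{equation}
s_{34}^{-1}\le Kw_v^7\,r^{-3/7},\qquad s_{12}\le Kw_v^7\,s_{34}.
\end{equation}}

\stat{Proof} Drop the index $v$, and note that $|q|\le5$. Put $k=p_1+p_2$, $k'=p_1+p_3$ and $k''=p_1+p_4$. Then
$$|p_1-p_2|^2=4-|k|^2+O(r),\qquad|p_3-p_4|^2=4-|q-k|^2+O(r),$$
while $k'+k''=p_1-p_2+q$ and $k'-k''=p_3-p_4$. Hence $k'\cdot k''=O(wr)$, and both $|p_1-p_2|^2$ and $|p_3-p_4|^2$ equal $|k'|^2+|k''|^2+O(wr)$. By symmetry, $k\cdot k'$ and $k\cdot k''$ are also $O(wr)$.

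Among three non-zero vectors of the plane, two make an angle with $|\cos|\ge1/2$. So $m_v^2\le Kwr$ when $d=2$, which gives the first bound in (7) in that case. The rest of (7) follows from the definitions.

At a twisted vertex, all the sums $|p_i+p_j|$ exceed $r^{3/7}/2$. Suppose that $wr\le\epsilon r^{6/7}$, for a small absolute $\epsilon$. Then $|p_1+p_2|$ is comparable to $|p_3+p_4|$, and $|p_1-p_2|$ is comparable to $|p_3-p_4|$. All four are at least $r^{3/7}/K$. This gives (8). In the opposite case $w^7\ge\epsilon^7/r$, and (8) holds because $r\le s_{ij}\le K$. \qed

\subsection{The fixing rule}

We now choose the order in which momenta will be fixed. This subsection is purely combinatorial. The split graph $G_U$ is simple, and it has no bridge because its degrees are even. Its vertices of degree four are the twisted ones.

The lines not yet fixed will always form a bridgeless subgraph $Q$ of $G_U$. A {\it step} chooses a line $e$ of $Q$, and deletes $e$ together with all the bridges of $Q-e$. Isolated vertices are discarded. The number of independent loops of $Q$ drops by exactly one.

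A twisted vertex is {\it ripe} when it has degree two in $Q$. We use three kinds of steps:
\begin{itemize}
\item An {\it opening} is the first step in a component of $G_U$.
\item A {\it circle step at $z$} chooses a line hooked to a ripe vertex $z$. Its momentum is then confined near a circle.
\item A {\it plain step} chooses any line.
\end{itemize}
A plain or circle step whose line is hooked to a vertex $y$ of degree three may be declared to {\it prepare} a later circle step at $y$. Each step prepares at most one other. The {\it score} of a sequence of steps is $4P-3L$, where $P$ counts the plain steps and $L$ the prepared circle steps. We shall see that each unit of score costs a factor $r^{-1/7}$.

Give the vertices of $Q$ of degree $2,3,4$ the weights $1,-\frac12,0$, and let $\phi(Q)$ be the total weight.

\stat{Lemma 4}{\it Let $Q$ be a connected bridgeless subgraph of $G_U$.

(a) If $z$ is ripe, then $Q$ can be exhausted by plain and circle steps, beginning with a circle step at $z$, with score at most $\phi(Q)-2$. The bound improves to $\phi(Q)-3$ if $Q$ has a second ripe vertex, and to $\phi(Q)-4$ if $z$ has a neighbour of degree three.

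(b) If $Q$ has a vertex of degree three, it can be exhausted by plain and circle steps with score at most $\phi(Q)$.

(c) A component $X$ of $G_U$, opened at any prescribed line, can be exhausted with score at most $u_X-1$. If that line is hooked to a half-vertex, the bound improves to $u_X-2$.}

\stat{Proof} We prove (a) and (b) together, by induction on the number of lines.

Consider a step at a line $e$. Every bridge of $Q-e$ separates the two ends of $e$, since it is not a bridge of $Q$. The deleted lines therefore string the remaining components into a closed necklace, possibly with only one bead. A bead is either a single vertex, of degree two in $Q$, or a connected bridgeless graph. In the second case the two ends of deleted lines are hooked to it at vertices of degree three or four in $Q$, and such vertices are twisted.

Let $\phi_Q(B)$ be the weight of the bead $B$ computed with the degrees in $Q$, so that $\sum_B\phi_Q(B)=\phi(Q)$. The induction hypothesis lets us exhaust the beads with the following scores.
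$$
\begin{array}{l|c|l}
\text{degrees in $Q$ of the hooking vertices}&\phi(B)-\phi_Q(B)&\text{score at most}\\\hline
\text{$B$ is a single vertex}& &0=\phi_Q(B)-1\\
4\text{ and }4&-1&\phi_Q(B)-1,\text{ by (b)}\\
4\text{, hooked twice}&+1&\phi_Q(B)-1,\text{ by (a)}\\
4\text{ and }3&+1&\phi_Q(B)-1,\text{ by (a)}\\
3\text{ and }3&+3&\phi_Q(B),\text{ by (a)}
\end{array}
$$
The last row uses the fact that $B$ has two ripe vertices. In the last two rows, the sequence for $B$ may begin with a circle step at any hooking vertex of degree three. Say that a bead {\it saves} $j$ if its score is at most $\phi_Q(B)-j$. Every bead saves $1$, except those of type $(3,3)$, which save $0$.

(a) The vertex $z$ is a bead, and saves $1$. If $z$ has a neighbour $y$ of degree three, take $e=zy$, and let this step prepare a circle step at $y$. The score is at most $\phi(Q)-1-3$.

Otherwise take either line at $z$. The beads next to $z$ are not of type $(3,3)$. If there are two of them, the score is at most $\phi(Q)-3$. If there is only one, it is of type $(4,4)$, because the two neighbours of $z$ are distinct. The score is then at most $\phi(Q)-2$. A second ripe vertex of $Q$ must lie in this bead, which by (a) then saves $3$.

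(b) Let $y$ have degree three. Make a plain step at a line $e=yy'$, and let it prepare a circle step at $y$. This adds $4-3=1$ to the score, so we need one bead which saves $1$.

If $y$ has a neighbour of degree other than three, choose it as $y'$. The bead of $y'$ is then not of type $(3,3)$.

Otherwise choose $y'$ arbitrarily. We are done unless the bead $B$ of $y$ is of type $(3,3)$. In that case, one of the two neighbours of $y$ in $B$ is not a hooking vertex, and so still has degree three in $B$. By (a), the sequence for $B$ which begins at $y$ has score at most $\phi(B)-4=\phi_Q(B)-1$.

(c) Here $\phi(X)=u_X$ and no vertex has degree three. So every bead created by the opening saves $1$. If the line is hooked to a half-vertex, there are at least two beads. \qed

\section{Size of the Amplitudes}

We bound the volume of our cell. Write $m=|U|$, $t=n-m$ and $c=c(U)$.

Let $\mathcal T\subset U$ be a spanning tree of the contact graph which minimizes $\sum_{v\in\mathcal T}\alpha_v$. Choose a root, and exhaust the components of $G_U$ by Lemma 4(c), parents before children. The root is opened at any line. Every other component is opened at a line hooked to the half-vertex which joins it to its parent. Since $\sum_Xu_X=2m$, the total score obeys
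\begin{equation}
4P-3L\le2m-2c+1.
\end{equation}
The graph $G_U$ has $t+c$ independent loops. So there are $c$ openings and $t$ other steps.

\subsection{Coordinates and small transfers}

Let $\mathcal F$ be the space of real-valued flows on $G$ without sources. It has dimension $n+1$. Each line defines a linear form $x_e$ on $\mathcal F$, and each $v\in U$ defines a form $k_v$. The common kernel $\mathcal F_0$ of the $k_v$ is the space of flows on $G_U$.

We build a list of lines. At each step, append the chosen line, and call it a {\it main} line. Then go through the other lines deleted in that step, and append those whose form is not in the span of the list so far. Call these {\it auxiliary}.

A main line lies on a cycle of the current $Q$, so it is independent of the lines listed before it. At the end the list $e_1,\dots,e_{n+1}$ is therefore a basis of the dual of $\mathcal F$, that is, the complement of a spanning tree. We use it in (1). At the start of each step, the momenta of all deleted lines are affine functions of the coordinates already listed. There are $m-c+1=|U\setminus\mathcal T|$ auxiliary lines.

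An auxiliary line is determined by earlier lines up to a sum of small transfers $k_v$. To use this, put $b_v=w_va_v$, and complete squares in the order of the list:
$$\mathcal E(x)=\sum_ex_e^2+\sum_{v\in U}\frac{k_v^2}{b_v^2}=\sum_{i=1}^{n+1}\frac{\big(x_{e_i}-l_i(x_{e_1},\dots,x_{e_{i-1}})\big)^2}{\rho_i^2}.$$
Here the $l_i$ are linear, and $\rho_i^{-2}$ is the minimum of $\mathcal E$ over the flows with $x_{e_i}=1$ and $x_{e_j}=0$ for $j<i$.

\stat{Lemma 5}{\it $\displaystyle\prod_{e_i\ \mathrm{auxiliary}}\rho_i\ \le\ 2^n\prod_{v\in U\setminus\mathcal T}b_v$.}

\stat{Proof} Consider the main lines together with the $k_v$ for $v\in U\setminus\mathcal T$. If these $n+1$ forms vanish on a flow, conservation in the contact graph forces $k_v=0$ on $\mathcal T$ too. The flow then lies in $\mathcal F_0$ and vanishes on the main lines, so it is zero. These integer forms thus have a non-zero integer determinant. The Cauchy--Binet formula gives
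$$\prod_i\rho_i^{-2}=\det\mathcal E\ge\prod_{v\in U\setminus\mathcal T}b_v^{-2}.$$

Now let $e_i$ be a main line. Flows vanish on bridges. So a flow in $\mathcal F_0$ which vanishes on the earlier main lines vanishes on all the lines deleted earlier. Hence $\rho_i^{-2}$ is at most the corresponding coefficient for the form $\sum x_e^2$ on $\mathcal F_0$, with the main lines as coordinates. The product of those coefficients is the determinant of that form. By Cauchy--Binet again, it equals the number of maximal spanning forests of $G_U$, which is at most $4^n$. Thus $\prod_{\rm main}\rho_i^{-2}\le4^n$, and the lemma follows by division. \qed

By (7), we have $\sum_e|p_e|^2+\sum_{v\in U}|k_v|^2/b_v^2\le Kn$ on the cell. The left side is a non-negative quadratic polynomial in the coordinates, whose quadratic part is $\mathcal E$ in each of the $d$ directions. It therefore equals a non-negative constant plus $\sum_i|p_{e_i}-\tilde l_i|^2/\rho_i^2$, where $\tilde l_i$ is affine in the earlier coordinates. So on the cell
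\begin{equation}
1\le K^n\prod_{e_i\ \mathrm{auxiliary}}1_S(p_{e_i})\,e^{-|p_{e_i}-\tilde l_i|^2/\rho_i^2}.
\end{equation}

We shall also confine each main coordinate to a set which depends only on the earlier coordinates. We then integrate in the reverse order of the list, and bound each integral uniformly in the earlier coordinates. By (10), Lemma 2(a) and Lemma 5, the auxiliary lines contribute at most
\begin{equation}
K^n\prod_{v\in U\setminus\mathcal T}r\,(w_va_v)^{d-1}.
\end{equation}

\subsection{The main lines}

The opening of the root contributes $|S|\le Kr$. Any other opening takes place at one half of a vertex $v\in\mathcal T$ whose other half is already fixed. The sum $k$ of the two momenta entering the first half is thus known, and the new momentum lies, up to sign, in $S\cap(k-S)$. By (7) and Lemma 2(b) it contributes at most $Kr^2/a_v$. For $d=2$ we use here that $a_v\le\sqrt r$. Together the openings give
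\begin{equation}
K^c\,r^c\prod_{v\in\mathcal T}(r/a_v).
\end{equation}

The remaining $t$ steps occur only for $d=3$. A plain step contributes $Kr$. For a circle step at $z$, write $s_z=s_{34}$, where $3,4$ are the lines of $Q$ at $z$. Their sum is known, so by Lemma 2(c) the step contributes $Kr^2/s_z$.

Suppose that a step prepares the circle step at $y$. Number the lines at $y$ so that $1$ is already fixed and $2$ is the line being chosen. By (8), $p_2$ lies within $Kw_y^7s_y$ of $p_1$ or of $-p_1$. By Lemma 2(a) or 2(c), the contribution of the preparing step can be multiplied by $Kw_y^7s_y$. This cancels the factor $1/s_y$ of the prepared step.

Each of the $t-P-L$ unprepared circle steps keeps a factor $1/s_z\le Kw_z^7r^{-3/7}$. A twisted vertex carries at most one circle step. So these $t$ steps contribute at most
\begin{equation}
K^t\,r^{P+2(t-P)-\frac37(t-P-L)}\prod_{v\notin U}w_v^7=K^t\,r^{\frac{11}7t-\frac17(4P-3L)}\prod_{v\notin U}w_v^7 .
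\end{equation}

\subsection{Collecting the factors}

Multiply (11), (12) and (13), and divide by $|S|^{n+1}\ge r^{n+1}$. The cell contributes to $J_G(q)$ at most $K^nr^E\prod_vw_v^7$, where
$$E=c-1+(d-1)\sum_{v\in U}\alpha_v-d\sum_{v\in\mathcal T}\alpha_v+\frac47t-\frac17(4P-3L).$$

For $0\le\theta<1$, let $U_\theta$ be the splitting restricted to the vertices of $U$ with $\alpha_v>\theta$. The edges of the contact graph with $\alpha_v\le\theta$ leave $c(U_\theta)$ components. Since $\mathcal T$ is a minimal tree, it contains a spanning tree of each of them. Hence $|\mathcal T\cap U_\theta|=c(U_\theta)-1$, and
$$(d-1)\sum_{v\in U}\alpha_v-d\sum_{v\in\mathcal T}\alpha_v=d-\int_0^1\big(d\,c(U_\theta)-(d-1)|U_\theta|\big)\,d\theta .$$
For $\theta<\alpha_0$ we have $U_\theta=U$. For larger $\theta$ we use $D=D(G)$.

If $d=3$, the integrand is at most $D$. With (9) we find
$$E\ge c+2-\frac37(3c-2m)-\frac47D+\frac47t-\frac17(2m-2c+1)=\frac47(n-D)+\frac{13}7 .$$

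If $d=2$, then $m=n$ and $t=P=L=0$. The integrand is at most $(2D+n)/3$, so
$$E\ge c+1-\frac12(2c-n)-\frac{2D+n}6=\frac13(n+3-D).$$

In both cases $r^E\le N^{-\gamma_d(n+3-D)}$. Summing over the cells proves the Proposition, and with it Theorem I. \qed

\subsection{The operator in a cube}

We finally restore the spatial cutoff of [MPR], for a single cube of side $1/r$. Let $\chi(x)=\chi_0(rx)$, where $\chi_0\ge0$ is a fixed non-zero Schwartz function. Let $\eta$ and $\kappa$ be even Fourier multipliers with $0\le\eta\le1_S$ and $0\le\kappa\le1$. Let $V$ be the centred Gaussian field of covariance $\kappa^{1/2}\chi\kappa^{1/2}$, and put $H=\chi\eta V\eta\chi$. Wick's rule gives $\langle\mathrm{tr}\,H^{2n}\rangle=\sum I_G$, with one term for each pairing.

\stat{Theorem III}{\it For $d=2,3$ and every pairing,
$$|I_G|\le C^n\,r^nN\,\Big(K(\log N)^{18}N^{-\gamma_d}\Big)^{\omega(G)},$$
where $C$ depends only on $\chi_0$. Suppose in addition that $\hat\chi_0\ge0$, that $\eta=1$ on $S'$, and that $\kappa(p)\ge1/2$ for $|p|\le3$. Then the graphs of Theorem II satisfy $I_G\ge c_G\,r^nN^{-\gamma_dn}$, with $c_G>0$ independent of $r$.}

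\stat{Proof} In momentum space, each vertex carries a factor $\hat\chi(\xi_v)$ and two factors $\kappa^{1/2}$. Each line carries $\eta(p_e)\,\widehat{\chi^2}(\zeta_e)\,\eta(p_e+\zeta_e)$. The variables $\xi_v,\zeta_e$ are subject to one overall conservation law. When they are fixed, the $p_e$ form a flow whose source $q_v$ is a signed sum of $\xi_v$ and of the $\zeta_e$ of the lines ending at $v$.

Bound $\kappa^{1/2}$ and $\eta(p_e+\zeta_e)$ by one. The integral over the $p_e$ is then at most $|S|^{n+1}J_G(q)$, and we apply Theorem I. We have
$$\prod_vw_v\le\prod_v(1+|\xi_v|/r)\prod_e(1+|\zeta_e|/r).$$
Since $\hat\chi(\xi)=r^{-d}\hat\chi_0(\xi/r)$, and likewise for $\chi^2$, the remaining integral is at most $C^nr^{-d}$. As $r^{n+1-d}=r^nN$, the upper bound follows.

Under the additional hypotheses the integrand is non-negative. Restrict all $\xi_v$ and $\zeta_e$ to a ball of radius $\epsilon_Gr$, with $\epsilon_G$ small. Their integral is then at least $c_Gr^{-d}$. Start from a flow without sources, and route the sources along a spanning tree. Both $p_e$ and $p_e+\zeta_e$ stay within $r/4$ of the initial momentum of the line. Theorem II, applied with $r/4$ in place of $r$, bounds the integral over the $p_e$ from below by $c_G\,r^{n+1}N^{-\gamma_dn-1}$. \qed

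\medskip
\noindent{\bf References}
\medskip

[BMR] J. Bellissard, J. Magnen and V. Rivasseau, Supersymmetric analysis of a simplified two dimensional Anderson model at small disorder, Markov Process. Related Fields 9, 261--278 (2003).

[CR] C. de Calan and V. Rivasseau, Local existence of the Borel transform in Euclidean $\phi^4_4$, Commun. Math. Phys. 82, 69 (1981).

[DH] Y. Deng and Z. Hani, Full derivation of the wave kinetic equation, Invent. Math. 233, 543--724 (2023).

[ESY1] L. Erd\H os, M. Salmhofer and H.-T. Yau, Quantum diffusion of the random Schr\"odinger evolution in the scaling limit, Acta Math. 200, 211--277 (2008).

[ESY2] L. Erd\H os, M. Salmhofer and H.-T. Yau, Feynman graphs and renormalization in quantum diffusion, arXiv:0806.4751.

[FMRT] J. Feldman, J. Magnen, V. Rivasseau and E. Trubowitz, An intrinsic $1/N$ expansion for many fermion systems, Europhys. Lett. 24, 437 (1993).

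[FST] J. Feldman, M. Salmhofer and E. Trubowitz, Perturbation theory around non-nested Fermi surfaces I, J. Stat. Phys. 84, 1209 (1996); see also cond-mat/9705272.

[MPR] J. Magnen, G. Poirot and V. Rivasseau, The Anderson model as a matrix model, cond-mat/9611236.

[P] G. Poirot, Mean Green's function of the Anderson model at weak disorder with an infrared cutoff, Ann. Inst. H. Poincar\'e 70, 101--146 (1999).

[SS] J. H. Schenker and H. Schulz-Baldes, Semicircle law and freeness for random matrices with symmetries or correlations, math-ph/0505003.

\end{document}
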